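\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cost}{Cost}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\title{Maximin Duality for General Optimal Transport\\ via Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the maximin reformulation of optimal transport (OT) with a general convex cost functional, due to Asadulaev, Korotin, Egiazarian, Mokrov and Burnaev. Earlier derivations obtain it from a minimax, separation or duality theorem. Ours uses none of these. We add finitely many squared marginal errors to the cost, read off a potential from the minimizer, and conclude by compactness. The argument takes a third of a page and does not need the monotonicity hypothesis of the original statement. We also derive the accompanying error bound, with the same constant, from a single convexity inequality.
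\end{abstract}

\section{Introduction}
\label{sec-intro}

Optimal transport (OT) asks for the cheapest coupling of two probability distributions. Neural solvers look for this coupling by playing a game between a transport map and a potential \citep{korotin2023}. Their justification is a duality theorem: the value of the game equals the OT cost.

\citet[Theorem 1]{asadulaev2024} proved such a theorem for \textbf{general cost functionals}, i.e., convex lower semi-continuous functionals of the whole plan, under an extra monotonicity hypothesis. Their proof starts from a dual formula of \citet{paty2020}, which in turn rests on the Fenchel--Moreau theorem, Sion's minimax theorem and Kantorovich duality. Shorter derivations are known (\S\ref{sec-related}), but they are short because they quote a theorem that performs the exchange of $\sup$ and $\inf$.

In this paper the exchange is carried out directly. Our \textbf{main contributions} are:
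\begin{enumerate}
\item We prove the maximin reformulation for every convex lower semi-continuous cost (\S\ref{sec-maximin}). The proof consists of one first-order inequality and the finite intersection property, and it is written out in full in Appendix~\ref{app-main}.
\item We deduce the other two general theorems of \citet{asadulaev2024}, on optimal saddle points (\S\ref{sec-maximin}) and on duality gaps (\S\ref{sec-error}), in a few lines each.
\end{enumerate}
The statements are known, and the quadratic penalty we use is a classical device. What we contribute is the form of the argument. We penalize \emph{finite families of test functions} rather than a norm of the marginal error. This removes the need for a Hilbert norm on measures, a penalty parameter and a convergence analysis.

\textbf{Notations.} For a compact metric space $\mathcal{S}$, the symbols $\cC(\mathcal{S})$, $\cM(\mathcal{S})$ and $\cP(\mathcal{S})$ stand for continuous real functions, finite signed Borel measures and Borel probability measures. All topological notions for measures refer to the weak-$*$ topology. Given $\bbP\in\cP(\cX)$ and $\bbQ\in\cP(\cY)$, the set $\Pi(\bbP)$ consists of the $\pi\in\cP(\cX\times\cY)$ with first marginal $\bbP$, and $\Pi(\bbP,\bbQ)$ of those which also have second marginal $\bbQ$. Push-forward is denoted by $\sharp$, and $|\cdot|$, $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product.

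\section{Background}
\label{sec-background}

We work in the setting of \citet[\S2, \S4.1]{asadulaev2024}. The sets $\cX,\cY\subset\bbR^D$ are compact, $\bbP\in\cP(\cX)$ and $\bbQ\in\cP(\cY)$.

\textbf{General OT.} Throughout, $\cF:\cM(\cX\times\cY)\to\bbR\cup\{+\infty\}$ is convex, lower semi-continuous and finite at some point of $\Pi(\bbP,\bbQ)$. The general OT cost is
\begin{equation}
\Cost(\bbP,\bbQ)\defeq\inf_{\pi\in\Pi(\bbP,\bbQ)}\cF(\pi)<+\infty,
\label{primal}
\end{equation}
and a minimizer is called an \emph{OT plan}.

\textbf{Marginal errors.} For $f\in\cC(\cY)$ and $\pi\in\Pi(\bbP)$ put
\[
\Delta_f(\pi)\defeq\int_{\cY}f(y)\,d\bbQ(y)-\int_{\cX\times\cY}f(y)\,d\pi(x,y).
\]
This quantity is linear in $f$, and affine and continuous in $\pi$. We use two textbook facts: $\cP(\cX\times\cY)$ is compact, and a probability measure is determined by its integrals of continuous functions \citep[Theorems 5.1 and 1.2]{billingsley1999}. Hence the closed convex set $\Pi(\bbP)$ is \emph{compact}, and
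\begin{equation}
\Pi(\bbP,\bbQ)=\{\pi\in\Pi(\bbP):\ \Delta_f(\pi)=0\text{ for all }f\in\cC(\cY)\}.
\label{constraint}
\end{equation}

\textbf{Stochastic maps.} Fix an atomless distribution $\bbS$ on $\cZ=\bbR^Z$. For a measurable $T:\cX\times\cZ\to\cY$, let $\pi_T$ be the law of $(x,T(x,z))$ under $\bbP\times\bbS$. We call $T$ a \emph{stochastic OT map} if $\pi_T$ is an OT plan. As $T$ varies, $\pi_T$ runs over all of $\Pi(\bbP)$. This standard fact involves neither $\cF$ nor $\bbQ$, and every proof of the theorem uses it to pass between maps and plans. We include its proof as Lemma~\ref{lem-maps} in Appendix~\ref{app-maps}.

\section{Related Work: Indirect and Direct Duality Proofs}
\label{sec-related}

\textbf{Indirect proofs} reduce the claim to a general theorem of convex analysis. Besides the original route through \citet[Theorem 2]{paty2020}, there are two shorter ones.

The first, pointed out by \citet[\S4.1]{asadulaev2024} themselves, is to apply a minimax theorem \citep{fan1953,sion1958,terkelsen1972} to $\cF(\pi)+\Delta_v(\pi)$. The work then lies in the proof of that theorem. Typically, compactness reduces it to finitely many potentials, and the finite case is settled by separation or linear programming duality \citep{frenk2004}, or by connectedness and induction \citep{komiya1988}.

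The second is to show that $\bbQ\mapsto\Cost(\bbP,\bbQ)$ is convex and lower semi-continuous, and to apply the Fenchel--Moreau theorem. This is how \citet[Theorem 3.1]{backhoff2019} treat weak OT; see \citet{savare2022} for a related treatment of classic OT. Here too the cited result contains the difficulty. Indeed, when $\bbP$ is a Dirac mass, the maximin reformulation \emph{is} the Fenchel--Moreau identity on $\cP(\cY)$.

\textbf{Direct proofs} construct the potential. The quadratic penalty goes back to \citet{courant1943}, and reading off multipliers from its residuals is a well-known way to prove the Lagrange multiplier rule \citep{mcshane1973}. The work closest to ours is that of \citet{korman2013}, who prove duality for capacity constrained OT in this way. Their cost is linear and their plans have bounded densities. They penalize the $L^2$ errors of the marginal densities with weight $1/(2\varepsilon)$, prove a duality theorem for the penalized problem, and study its minimizers as $\varepsilon\to0$. In \eqref{primal} the marginals need not have densities, so that penalty is unavailable.

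\textbf{In this paper}, we take the penalty from the direct proofs and the reduction to finitely many functions from minimax theory. Each of the two replaces the laborious part of the other approach.

\section{A Direct Route to the Maximin Reformulation}
\label{sec-results}

This section states the results and explains the idea. The complete \underline{proofs} are in Appendix~\ref{app-proofs}.

\subsection{Maximin Reformulation via Sums of Squares}
\label{sec-maximin}

For a potential $v\in\cC(\cY)$ and a measurable map $T:\cX\times\cZ\to\cY$, the objective of the game is
\[
\cL(v,T)\defeq\cF(\pi_T)-\int_{\cX\times\cZ}v\big(T(x,z)\big)\,d\bbP(x)\,d\bbS(z)+\int_{\cY}v(y)\,d\bbQ(y)
=\cF(\pi_T)+\Delta_v(\pi_T).
\]

\begin{theorem}[Maximin reformulation]
\label{thm-main}
Problem \eqref{primal} has a minimizer, and
\begin{equation}
\Cost(\bbP,\bbQ)=\sup_{v\in\cC(\cY)}\ \inf_{T}\ \cL(v,T),
\label{maximin}
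\end{equation}
where $T$ ranges over all measurable maps $\cX\times\cZ\to\cY$.
\end{theorem}

This contains \citet[Theorem 1]{asadulaev2024}, where $\cF$ is additionally assumed to be ``separably $*$-increasing''. Those authors remark that the assumption can be removed by a minimax theorem. In our proof it never arises.

\textbf{Idea of the proof.} Let $d$ be the right-hand side of \eqref{maximin}. We look for a single $\pi\in\Pi(\bbP)$ such that
\begin{equation}
\cF(\pi)+\Delta_f(\pi)^2\le d\qquad\text{for all }f\in\cC(\cY).
\label{goal}
\end{equation}
Since $f$ can be rescaled, such a $\pi$ has second marginal $\bbQ$ and cost at most $d$. By compactness it is enough to satisfy \eqref{goal} for finitely many functions $f_1,\dots,f_n$. Any minimizer $\sigma$ of $\cF+\frac12\sum_i\Delta_{f_i}^2$ does so, because it is a best response to the potential $v=\sum_i\Delta_{f_i}(\sigma)f_i$.

\begin{theorem}[Best responses to an optimal potential]
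\label{thm-saddle}
Suppose that $v^*$ attains the supremum in \eqref{maximin}. Then every stochastic OT map minimizes $\cL(v^*,\cdot)$. If $\cF$ is strictly convex, then the OT plan is unique and every minimizer of $\cL(v^*,\cdot)$ is a stochastic OT map.
\end{theorem}

\textbf{Relation to prior works.} Theorem~\ref{thm-saddle} is \citet[Theorem 2]{asadulaev2024}, and we deduce it from Theorem~\ref{thm-main} essentially as they do. The simplification lies in Theorem~\ref{thm-main}. A proof by separation must first establish that a separating hyperplane exists, and then deal with the possibility that it is vertical. Here the potential is given by a formula and the coefficient of $\cF$ is $1$ from the start, so there are no cases. Compared with \citet{korman2013}, there is no penalized dual problem and no limit of minimizers. The only limit we take is $t\to0$ in a polynomial in $t$.

\subsection{Error Bounds via One Convexity Inequality}
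\label{sec-error}

Let $\rho$ be a metric on $\Pi(\bbP)$ and $\beta>0$. The cost $\cF$ is \emph{$\beta$-strongly convex in $\rho$} if, for all $\pi_1,\pi_2\in\Pi(\bbP)$ and $\alpha\in(0,1)$,
\begin{equation}
\cF\big(\alpha\pi_1+(1-\alpha)\pi_2\big)\le\alpha\cF(\pi_1)+(1-\alpha)\cF(\pi_2)-\frac{\beta}{2}\alpha(1-\alpha)\rho^2(\pi_1,\pi_2).
\label{strong}
\end{equation}

\begin{theorem}[Error bound from duality gaps]
\label{thm-error}
Let $\cF$ be $\beta$-strongly convex in $\rho$, and let $\pi^*$ be the OT plan. For a potential $\hat v$ and a map $\hat T$, put
\[
\varepsilon_1\defeq\cL(\hat v,\hat T)-\inf_T\cL(\hat v,T),\qquad
\varepsilon_2\defeq\sup_v\inf_T\cL(v,T)-\inf_T\cL(\hat v,T).
\]
Then $\rho(\pi_{\hat T},\pi^*)\le\sqrt{2/\beta}\,\big(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}\big)$.
\end{theorem}

\textbf{Relation to prior works.} This is \citet[Theorem 3]{asadulaev2024}. The original proof introduces an exact best response to $\hat v$, applies a lemma on minimizers of strongly convex functionals twice, and ends with the triangle inequality. We apply \eqref{strong} once, to $\pi_{\hat T}$ and $\pi^*$, and optimize over $\alpha$.

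\section{Discussion}
\label{sec-discussion}

The proof of Theorem~\ref{thm-main} only forms finite linear combinations of test functions. It therefore remains valid word for word if $\cC(\cY)$ is replaced by any linear subspace for which \eqref{constraint} holds, such as the polynomials.

As a \emph{limitation}, the proof relies on compactness, as does the original one. It also yields no optimal potential, and in general there is none. For example, take $\cX=\cY=\{0,1\}$ and $\bbP=\bbQ=\delta_0$. Let $\cF(\pi)=-\sqrt{\pi(\{(0,1)\})}$ on $\Pi(\bbP)$ and $\cF=+\infty$ elsewhere. The OT cost is $0$, whereas for every $v$, with $c=v(0)-v(1)$, we have $\inf_T\cL(v,T)=\min_{p\in[0,1]}(cp-\sqrt p)<0$.

\begin{thebibliography}{99}

\bibitem[Asadulaev et~al.(2024)]{asadulaev2024}
A.~Asadulaev, A.~Korotin, V.~Egiazarian, P.~Mokrov and E.~Burnaev.
Neural optimal transport with general cost functionals.
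In \emph{ICLR}, 2024. arXiv:2205.15403.

\bibitem[Backhoff-Veraguas et~al.(2019)]{backhoff2019}
J.~Backhoff-Veraguas, M.~Beiglb\"ock and G.~Pammer.
Existence, duality, and cyclical monotonicity for weak transport costs.
\emph{Calc. Var. Partial Differential Equations}, 58, 2019. arXiv:1809.05893.

\bibitem[Billingsley(1999)]{billingsley1999}
P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, 2nd edition, 1999.

\bibitem[Courant(1943)]{courant1943}
R.~Courant.
Variational methods for the solution of problems of equilibrium and vibrations.
\emph{Bull. Amer. Math. Soc.}, 49:1--23, 1943.

\bibitem[Fan(1953)]{fan1953}
K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem[Frenk et~al.(2004)]{frenk2004}
J.~B.~G.~Frenk, P.~Kas and G.~Kassay.
On linear programming duality and necessary and sufficient conditions in minimax theory.
Econometric Institute Report EI 2004-14, Erasmus University Rotterdam, 2004.

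\bibitem[Kallenberg(2002)]{kallenberg2002}
O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, 2nd edition, 2002.

\bibitem[Kechris(1995)]{kechris1995}
A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Komiya(1988)]{komiya1988}
H.~Komiya. Elementary proof for Sion's minimax theorem. \emph{Kodai Math. J.}, 11:5--7, 1988.

\bibitem[Korman et~al.(2013)]{korman2013}
J.~Korman, R.~J.~McCann and C.~Seis.
A penalization approach to linear programming duality with application to capacity constrained transport.
arXiv:1309.3022, 2013.

\bibitem[Korotin et~al.(2023)]{korotin2023}
A.~Korotin, D.~Selikhanovych and E.~Burnaev. Neural optimal transport. In \emph{ICLR}, 2023.

\bibitem[McShane(1973)]{mcshane1973}
E.~J.~McShane. The Lagrange multiplier rule. \emph{Amer. Math. Monthly}, 80:922--925, 1973.

\bibitem[Paty and Cuturi(2020)]{paty2020}
F.-P.~Paty and M.~Cuturi.
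Regularized optimal transport is ground cost adversarial.
In \emph{ICML}, 2020. arXiv:2002.03967.

\bibitem[Savar\'e and Sodini(2022)]{savare2022}
G.~Savar\'e and G.~E.~Sodini.
A simple relaxation approach to duality for optimal transport problems in completely regular spaces.
\emph{J. Convex Anal.}, 29(1):1--12, 2022.

\bibitem[Sion(1958)]{sion1958}
M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem[Terkelsen(1972)]{terkelsen1972}
F.~Terkelsen. Some minimax theorems. \emph{Math. Scand.}, 31:405--413, 1972.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app-proofs}

\subsection{Proofs of Results of \S\ref{sec-maximin}}
\label{app-main}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Since $\pi_T$ runs over $\Pi(\bbP)$, the right-hand side of \eqref{maximin} equals
\[
d\defeq\sup_{v\in\cC(\cY)}\ \inf_{\pi\in\Pi(\bbP)}\big\{\cF(\pi)+\Delta_v(\pi)\big\}.
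\]
Every $\Delta_v$ vanishes on $\Pi(\bbP,\bbQ)$, so $d\le\Cost(\bbP,\bbQ)<+\infty$. For the reverse inequality, consider the sets
\[
K_f\defeq\big\{\pi\in\Pi(\bbP):\ \cF(\pi)+\Delta_f(\pi)^2\le d\big\},\qquad f\in\cC(\cY),
\]
which are closed by lower semi-continuity.

\textbf{First}, any finitely many of them, $K_{f_1},\dots,K_{f_n}$, have a common point. Let $\sigma$ minimize the lower semi-continuous functional $\cF+\frac12\sum_i\Delta_{f_i}^2$ on the compact set $\Pi(\bbP)$; then $\cF(\sigma)$ is finite. Put $a_i=\Delta_{f_i}(\sigma)$ and $v=\sum_ia_if_i$. Take any $\pi\in\Pi(\bbP)$ with $\cF(\pi)$ finite and put $b_i=\Delta_{f_i}(\pi)$. Comparing $\sigma$ with $(1-t)\sigma+t\pi$ for $0<t<1$ and using convexity of $\cF$, we get
\[
\cF(\sigma)+\tfrac12|a|^2\ \le\ (1-t)\cF(\sigma)+t\cF(\pi)+\tfrac12|a+t(b-a)|^2.
\]
Subtract the left side, divide by $t$ and let $t\to0$. This gives $0\le\cF(\pi)-\cF(\sigma)+\langle a,b-a\rangle$. Since $\langle a,b\rangle=\Delta_v(\pi)$, it says that
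\[
\cF(\sigma)+|a|^2\ \le\ \cF(\pi)+\Delta_v(\pi).
\]
Taking the infimum over $\pi$ yields $\cF(\sigma)+|a|^2\le d$. Hence $\sigma\in K_{f_i}$ for every $i$.

\textbf{Second}, by compactness some $\pi^*$ lies in all the sets $K_f$. From $\pi^*\in K_{\lambda f}$ we obtain
\[
\cF(\pi^*)+\lambda^2\Delta_f(\pi^*)^2\le d\qquad\text{for all }\lambda\in\bbR,\ f\in\cC(\cY).
\]
As $d<+\infty$, this forces $\Delta_f(\pi^*)=0$ for all $f$, so $\pi^*\in\Pi(\bbP,\bbQ)$ by \eqref{constraint}. Therefore
\[
\Cost(\bbP,\bbQ)\le\cF(\pi^*)\le d\le\Cost(\bbP,\bbQ).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-saddle}]
By Theorem~\ref{thm-main}, the infimum of $\cG=\cF+\Delta_{v^*}$ over $\Pi(\bbP)$ is $\Cost(\bbP,\bbQ)$, and $\cG$ takes this value at every OT plan. Since $\cL(v^*,T)=\cG(\pi_T)$, the first claim follows. If $\cF$ is strictly convex, then so is $\cG$. It then has only one minimizer on $\Pi(\bbP)$, which must be the unique OT plan.
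\end{proof}

\subsection{Proof of the Result of \S\ref{sec-error}}

\begin{proof}[Proof of Theorem~\ref{thm-error}]
We may assume $\varepsilon_1<+\infty$. Let $\cG=\cF+\Delta_{\hat v}$, and let $m$ be its infimum over $\Pi(\bbP)$, which is finite by compactness and lower semi-continuity. By definition $\cG(\pi_{\hat T})=m+\varepsilon_1$, and by Theorem~\ref{thm-main} we have $\cG(\pi^*)=\Cost(\bbP,\bbQ)=m+\varepsilon_2$. Since $\Delta_{\hat v}$ is affine, $\cG$ satisfies \eqref{strong}. Thus, for $0<\alpha<1$,
\[
m\le\cG\big(\alpha\pi_{\hat T}+(1-\alpha)\pi^*\big)\le m+\alpha\varepsilon_1+(1-\alpha)\varepsilon_2-\frac{\beta}{2}\alpha(1-\alpha)\rho^2(\pi_{\hat T},\pi^*).
\]
Rearranging and letting $\alpha$ vary,
\[
\frac{\beta}{2}\rho^2(\pi_{\hat T},\pi^*)\le\inf_{0<\alpha<1}\Big\{\frac{\varepsilon_1}{1-\alpha}+\frac{\varepsilon_2}{\alpha}\Big\}=\big(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}\big)^2.
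\]
The infimum is attained at $\alpha=\sqrt{\varepsilon_2}/(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})$ if both gaps are positive, and is approached at an endpoint otherwise.
\end{proof}

\section{Representing Plans by Stochastic Maps}
\label{app-maps}

The following is the usual randomization lemma, cf.\ \citet[Lemma 3.22]{kallenberg2002}. We recall its proof from two standard facts. Every $\pi\in\Pi(\bbP)$ can be written as $d\pi(y|x)\,d\bbP(x)$ with a Borel probability kernel $\pi(\cdot|x)$ \citep[Theorem 6.3]{kallenberg2002}. For every $k\ge1$ there is a bijection $\bbR^k\to(0,1)$ which is Borel in both directions \citep[Theorem 15.6]{kechris1995}.

\begin{lemma}[Plans and maps]
\label{lem-maps}
$\Pi(\bbP)=\{\pi_T:\ T:\cX\times\cZ\to\cY\text{ measurable}\}$.
\end{lemma}

\begin{proof}
Clearly $\pi_T\in\Pi(\bbP)$. Conversely, fix $\pi\in\Pi(\bbP)$ and Borel isomorphisms $g:\cZ\to(0,1)$ and $h:\bbR^D\to(0,1)$. The measure $g\sharp\bbS$ is atomless, so its distribution function $H$ is continuous and $U=H\circ g$ is uniformly distributed under $\bbS$. After a change on a null set, $U$ takes values in $(0,1)$.

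Let $G_x$ be the distribution function of $h\sharp\pi(\cdot|x)$, and put $q(x,z)=\inf\{s\in\bbR:G_x(s)\ge U(z)\}$. Then $q(x,z)\le s$ if and only if $U(z)\le G_x(s)$. Hence $q$ is jointly Borel and $q(x,\cdot)\sharp\bbS=h\sharp\pi(\cdot|x)$. Set $T=h^{-1}\circ q$ where $q$ lies in the Borel set $h(\cY)$, and let $T$ be a fixed point of $\cY$ elsewhere. For each $x$, the second case occurs on an $\bbS$-null set. So $T(x,\cdot)\sharp\bbS=\pi(\cdot|x)$ for all $x$, and $\pi_T=\pi$.
\end{proof}

\end{document}
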